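# THE RADIAL CONE AND THE MULTIPLIER RULE AT TYPICAL CONSTRAINT LEVELS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Canon, Cullum and Polak [1] derived a multiplier rule for minimizing $f(z)$ subject to $z\in\Omega$ and $m$ equations $r(z)=b$. Their rule is an inequality on a cone which linearizes $\Omega$. All their linearizations of the first kind lie in the radial cone, the cone of feasible directions, and they recommend this cone whenever it is itself a linearization. Under the same hypothesis they recover the discrete optimal control conditions of Jordan and Polak [2]. The hypothesis has two parts: the cone must be convex, and $\Omega$ must contain small simplices spanned by its vectors. This paper asks how much of it can be dropped if a negligible set of levels $b$ is ignored.

There is some reason to hope that all of it can. The rules of Clarke [3] and Mordukhovich [4] apply to every closed set, although they need not give an inequality on the radial cone. Regularity hypotheses are known to be generically superfluous for inequality constraints [3], for sufficiently smooth programs (Spingarn and Rockafellar [5]), and for nonconvex semialgebraic problems (Drusvyatskiy, Ioffe and Lewis [6]). For an arbitrary compact $\Omega$, penalization gives a multiplier for the whole radial cone at a dense set of feasible levels; compare Rockafellar [7].

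The main result, in the first part of the paper, is that "dense" cannot be improved to "almost every", and that perturbing the data does not help. For $2\le m<n$ we construct one compact set $\Omega\subset E^n$ which defeats **every** continuously differentiable pair $(f,r)$ of full rank on $\Omega$. The feasible levels have nonempty interior, and at almost every one of them the rule on the radial cone fails at every optimal solution.

We then show what survives for closed sets and continuously differentiable data.

- If a convex cone satisfies the simplex condition for just $k\le m$ vectors at a time, it has a multiplier at all levels outside countably many Lipschitz graphs of dimension $m-k$. The case $k=1$ covers every convex subcone of the radial cone.
- At almost every level, one normal multiplier serves all optimal solutions and all convex subcones whose images under $r'$ span $E^m$.
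- If $m=1$, the whole radial cone has a multiplier at all but countably many levels.

The second part shows that the dimension $m-k$ is exact and that the first statement fails for linearizations of the second kind when $k<m$. It also applies the results to optimal control.

The closest earlier constructions are the sets of Nikodym [8], Davies [9], Falconer [10], and Chang, Csörnyei, Héra and Keleti [11]. These are null sets in $E^m$ which contain punctured lines or hyperplanes through the points of a large set. They suit one fixed projection $r$. To treat all $r$ at once we need a set of $m$-dimensional measure zero in the larger space $E^n$, and simply lifting a Nikodym set does not achieve this. In $E^3$, nontangential segments attached to almost every point of a rectifiable surface fill a set of dimension at least $5/2$ (Wolff [12], Venieri [13]). We therefore corrugate the supporting surface as the construction proceeds, in the manner of the Venetian blinds of [9, 10]. The coding of configurations by compact sets is taken from [11]. The positive results adapt classical arguments on derivates and contingents [14, Ch. IX], and the use of monotonicity in [3].

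## I. THE BASIC PROBLEM AT A VARIABLE LEVEL

### Statement of the Problem

Let $\Omega\subset E^n$ be closed, and let $F=(f,r):E^n\to E^1\times E^m$ be continuously differentiable. These assumptions hold throughout. For a level $b\in E^m$, consider

$$P(b):\qquad \text{minimize } f(z)\ \text{ subject to } z\in\Omega,\ r(z)=b .$$

An *optimal solution* is a global minimizer, and a *local solution* is a local minimizer.

**Definition.** The *radial cone* $RC(z,\Omega)$ consists of the vectors $\delta$ such that $z+t\delta\in\Omega$ for all sufficiently small $t\ge0$.

**Definition.** A convex cone $C$ has *order $k$* at $z\in\Omega$ if, for any linearly independent $\delta_1,\dots,\delta_j\in C$ with $j\le k$, there is an $\epsilon>0$ such that
$$\operatorname{co}\{z,z+\epsilon\delta_1,\dots,z+\epsilon\delta_j\}\subset\Omega.$$

Thus the cones of order 1 are the convex subcones of $RC(z,\Omega)$. The *linearizations of the first kind* of [1] are the cones which have every order.

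**Definition.** A *multiplier* for a cone $C$ at $z$ is a nonzero $\psi=(\psi^0,\dots,\psi^m)$ with $\psi^0\le0$ such that
$$\langle\psi,F'(z)\delta\rangle\le0\quad\text{for all }\delta\in C.\tag{1}$$
It is *normal* if $\psi^0<0$.

Theorem 1 of [1] says that, at an optimal solution, every linearization of the first kind has a multiplier.

We write $\mathcal H^m$ for Hausdorff measure, defined by sums of $m$-th powers of diameters. The compact metric space of $(m-1)$-dimensional subspaces of $E^n$ is denoted by $G$.

### A Constraint Set Without Multipliers

**Theorem 1.** *Let $2\le m<n$. There exist a compact set $\Omega\subset E^n$ containing $0$, and a $\sigma$-compact set $N\subset\Omega$ with $\mathcal H^m(N)=0$, such that:*

*(i) At every $z\in\Omega\setminus N$, the subspaces which are linearizations of the first kind include a dense subset of $G$. In particular, $RC(z,\Omega)$ is dense in $E^n$.*

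*(ii) If $r:E^n\to E^m$ is continuously differentiable and $r'(0)$ has rank $m$, then $r(\Omega)$ is a neighborhood of $r(0)$.*

**Corollary.** *For this $\Omega$, let $F$ be any continuously differentiable map with $\operatorname{rank}F'=m+1$ on $\Omega$. Then $r(\Omega)$ has nonempty interior. For every $b\in r(\Omega)$ outside a meager set of measure zero, $P(b)$ has optimal solutions, and at none of them does the radial cone have a multiplier. Moreover, at none of them does a finite set of multipliers serve all linearizations of the first kind.*

**Proof of the Corollary.** Since $r$ is locally Lipschitz, $r(N)$ is null. It is also $\sigma$-compact, and hence meager. For $b\in r(\Omega)\setminus r(N)$, optimal solutions exist by compactness and lie outside $N$. If $\psi\ne0$, then $F'(z)^T\psi\ne0$, so (1) cannot hold on a dense cone. The subspaces on which it holds form a closed nowhere dense subset of $G$, and finitely many such subsets cannot contain a dense set. ∎

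The rank assumption excludes only a trivial case. Where it fails, $E^n$ itself has a multiplier.

We prepare the proof of Theorem 1 with two lemmas. Let $G_1,G_2,\dots$ be the closures of the members of a countable base of nonempty open sets for $G$. The space
$$M=E^n\times G_1\times G_2\times\cdots$$
is metrizable and locally compact. A point $(z,V_1,V_2,\dots)$ of $M$ records a position and the subspaces to be attached there. For $\Gamma\subset M$, let $Z(\Gamma)$ be its projection on $E^n$.

An *index* is a triple $\sigma=(j,e,a)$, where $j,a$ are positive integers and $e$ is one of the coordinate vectors $\pm e_1,\dots,\pm e_n$. For compact $\Gamma$, define the compact set
$$N_\sigma(\Gamma)=\{z+v:\ (z,V_1,V_2,\dots)\in\Gamma,\ v\in V_j,\ |v|\le1,\ \langle e,v\rangle\ge1/a\}.$$

Identify $E^m$ with the span of $e_1,\dots,e_m$, and let $\pi$ be the orthogonal projection onto it. Put $B=\{z\in E^n:|z|\le2\}$. Let $\mathcal R$ be the family of maps $\rho:B\to E^m$ such that $|\rho(0)|\le\frac12$ and $\rho-\pi$ is Lipschitz with constant $\frac12$.

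**Definition.** A compact set $\Gamma\subset M$ is a *barrier* if $Z(\Gamma)\subset B$ and every $\rho\in\mathcal R$ vanishes somewhere on $Z(\Gamma)$.

For example, $\Gamma_0=\{x\in E^m:|x|\le1\}\times\prod_jG_j$ is a barrier, because $x\mapsto x-\rho(x)$ is a contraction of the unit ball of $E^m$ into itself. We seek a barrier for which all the sets $N_\sigma$ are null.

**Lemma 1.** *Let $K$ be a compact subset of an $m$-dimensional affine subspace $\Pi$. Let $V'\in G$ be parallel to $\Pi$, and let $W$ be a neighborhood of $V'$. Given $e,a$ as above and $\eta>0$, there is a compact set $\Delta\subset K\times W$, projecting onto $K$, such that*
$$\mathcal H^m\{z+v:\ (z,V)\in\Delta,\ v\in V,\ |v|\le1,\ \langle e,v\rangle\ge1/a\}<\eta.\tag{2}$$

**Proof.** If $e\perp V'$, take $\Delta=K\times\{V'\}$, which makes the set in (2) empty. Otherwise put $T=V'\cap e^\perp$ and choose $u\in V'$ with $\langle e,u\rangle=1$. Choose also $w\notin V'$, parallel to $\Pi$, with $\langle e,w\rangle=0$. Fix $z_0\in\Pi$ and write the points of $\Pi$ as
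$$z_0+Xu+Yw+\tau,\qquad\tau\in T.$$
There is an $s_0>0$ such that $V(s)=\operatorname{span}(u+sw)+T$ belongs to $W$ for $0\le s\le s_0$.

By splitting $K$ into finitely many compact parts, we may assume that $X_0\le X\le X_0+1/(2a)$ on $K$. The lemma in the Appendix gives a compact family of lines in the $(X,Y)$-plane, with slopes in $[0,s_0]$, which covers the projection of $K$. Their union has arbitrarily small area in the strip $X_0+1/a\le X\le X_0+2$.

Let $\Delta$ consist of the pairs $(z,V(s))$, $z\in K$, for which the line of slope $s$ through the projection of $z$ belongs to this family. For $v\in V(s)$ as in (2), we have $v\in c(u+sw)+T$ with $c=\langle e,v\rangle\in[1/a,1]$. Hence $z+v$ projects to a point of the same line lying in the strip. Its $T$-component is bounded independently of the family, so (2) follows from Fubini's theorem. ∎

**Lemma 2.** *Let $\Gamma$ be a barrier, contained in an open set $O\subset M$ with $Z(O)\subset B$. For every index $\sigma=(j,e,a)$ and every $\eta>0$, there is a barrier $\Gamma'\subset O$ with $\mathcal H^m(N_\sigma(\Gamma'))<\eta$.*

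**Proof.** By compactness, there is an $\epsilon>0$ such that a point of $\Gamma$ stays in $O$ when $z$ is moved by at most $7\epsilon$ and $V_j$ is moved within $G_j$ by at most $\epsilon$. Choose finitely many points $(z^l,V^l_1,V^l_2,\dots)\in\Gamma$ such that each point of $Z(\Gamma)$ is within $\epsilon$ of some $z^l$.

Fix $l$. Since $G_j$ is the closure of an open set, it contains a nonempty open subset $W$ of $G$ lying within $\epsilon$ of $V_j^l$. Let $v_1,\dots,v_{m-1}$ be a basis of a member of $W$. For sufficiently large $A$ and every choice of signs,
$$\operatorname{span}\{e_1\pm Av_1,\ \dots,\ e_{m-1}\pm Av_{m-1}\}\in W.\tag{3}$$
Let $\omega(t)$ be the distance from $t$ to the integer multiples of $\kappa>0$. Define the corrugated disk
$$\varphi_l(x)=z^l+x+A\sum_{i=1}^{m-1}\omega(x_i)\,v_i,\qquad x\in E^m,\ |x|\le6\epsilon,$$
with $\kappa$ so small that the last term has norm at most $\epsilon$.

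The map $\varphi_l$ is piecewise affine, and $\omega$ has slopes $\pm1$. Its image is therefore a finite union of compact sets, each lying in an $m$-dimensional affine subspace to which one of the subspaces (3) is parallel. Apply Lemma 1 to each of these sets. Turn each resulting pair $(z,V)$ into a point of $M$ by placing $V$ in position $j$ and $V_i^l$ in every other position $i$.

Let $\Gamma'$ be the set of all points so obtained, for all $l$. It is compact and lies in $O$. Lemma 1 is used finitely many times, so we can arrange that $\mathcal H^m(N_\sigma(\Gamma'))<\eta$.

It remains to show that $\Gamma'$ is a barrier. Let $\rho\in\mathcal R$ vanish at $z^*\in Z(\Gamma)$, and choose $l$ with $|z^*-z^l|\le\epsilon$. Then $\varphi_l(x)-z^*$ differs from $x$ by at most $2\epsilon$, and so
$$|\rho(\varphi_l(x))-x|\le2\epsilon+\tfrac12(|x|+2\epsilon)\le6\epsilon .$$
By Brouwer's theorem, $x\mapsto x-\rho(\varphi_l(x))$ has a fixed point. Thus $\rho$ vanishes somewhere on the image of $\varphi_l$, which lies in $Z(\Gamma')$. ∎

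**Proof of Theorem 1.** List the indices as $\sigma_1,\sigma_2,\dots$, each occurring infinitely often. Start from $\Gamma_0$ and $O_0=\{|z|<2\}\times\prod_jG_j$.

Given a barrier $\Gamma_{q-1}\subset O_{q-1}$, Lemma 2 yields a barrier $\Gamma_q\subset O_{q-1}$ with $\mathcal H^m(N_{\sigma_q}(\Gamma_q))<2^{-q}$. Cover $N_{\sigma_q}(\Gamma_q)$ by open sets $U_i$ with $\sum(\operatorname{diam}U_i)^m<2^{-q}$. The points $\gamma\in M$ with $N_{\sigma_q}(\{\gamma\})\subset\bigcup U_i$ form an open set, since the conditions on $v$ are closed and $v$ is bounded. We may therefore choose an open set $O_q\supset\Gamma_q$, with compact closure in $O_{q-1}$, such that
$$N_{\sigma_q}(\overline{O_q})\subset\bigcup U_i .$$

Put $\Gamma=\bigcap_{q\ge1}\overline{O_q}$. For each $\rho\in\mathcal R$, the points of $\overline{O_q}$ at which $\rho(z)=0$ form a decreasing sequence of nonempty compact sets. Hence $\Gamma$ is a barrier. The covers show that $\mathcal H^m(N_\sigma(\Gamma))=0$ for every $\sigma$.

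Now define
$$\Omega_0=\bigcup_{j\ge1}\{z+v:\ (z,V_1,V_2,\dots)\in\Gamma,\ v\in V_j,\ |v|\le1/j\},\qquad N_0=\Omega_0\cap\bigcup_\sigma N_\sigma(\Gamma).$$
The $j$-th set in the first union is compact, contains $Z(\Gamma)$, and lies within $1/j$ of it. Thus $\Omega_0$ is compact. Every $v\ne0$ satisfies $\langle e,v\rangle\ge1/a$ for some $e$ and $a$, so $\Omega_0\setminus N_0\subset Z(\Gamma)$. At $z\in Z(\Gamma)$ there is, for every $j$, a subspace $V_j\in G_j$ such that $\Omega_0$ contains a neighborhood of $z$ in $z+V_j$. These subspaces are linearizations of the first kind, and they are dense in $G$.

Finally, let $R_1,R_2,\dots$ be a dense sequence of orthogonal matrices, and put
$$\Omega=\{0\}\cup\bigcup_l2^{-l}R_l\Omega_0,\qquad N=\{0\}\cup\bigcup_l2^{-l}R_lN_0 .$$
Then $\Omega$ is compact, $N$ is $\sigma$-compact with $\mathcal H^m(N)=0$, and (i) holds.

To prove (ii), choose an orthogonal $R$ and an invertible $S$ with $Sr'(0)R=\pi$. Take $l$ large, with $R_l$ close to $R$. Then
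$$\rho(z)=2^lS\,\big(r(2^{-l}R_lz)-b\big)$$
satisfies $\|\rho'-\pi\|\le\frac12$ on $B$. It belongs to $\mathcal R$ for all $b$ sufficiently close to $r(0)$. For these $b$ it vanishes somewhere on $Z(\Gamma)\subset\Omega_0$, so $b\in r(\Omega)$. ∎

**Remark.** An exceptional set is unavoidable in the Corollary. Let $b_0\in r(\Omega)$, and let $z$ minimize $f+c|r-b_0|^2$ over $\Omega$. Then $z$ is optimal at the level $b=r(z)$, and $(-1,-2c(b-b_0))$ is a multiplier for its radial cone. As $c\to\infty$, $b$ tends to $b_0$.

### Necessary Conditions at Most Levels

Let $D$ be either $E^n$ or a closed ball with rational center and radius, and put
$$\Phi_D(b)=\inf\{f(z):z\in\Omega\cap D,\ r(z)=b\}.$$
Every local solution $z$ of $P(b)$ is interior to some such $D$ for which $f(z)=\Phi_D(b)$. We then say that $D$ is *adapted* to $z$.

**Lemma 3.** *Let $D$ be adapted to a local solution $z$ of $P(b)$. Let $\delta$ be a continuous map from an open set $H\subset E^m$ into $E^n$, with $r'(z)\delta(h)=h$. Suppose that, for some $t_0>0$, we have $z+t\delta(h)\in\Omega$ whenever $h\in H$ and $0\le t\le t_0$. Then, as $t\downarrow0$,*
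$$\Phi_D(b+th)\le\Phi_D(b)+tf'(z)\delta(h)+o(t),$$
*uniformly for $h$ in compact subsets of $H$.*

**Proof.** Fix a compact subset and a small $\alpha>0$. For small $t$, uniformly in $h$, the map
$$y\mapsto h+y-t^{-1}\big[r(z+t\delta(h+y))-b\big]$$
sends the ball $|y|\le\alpha$ into itself. A fixed point gives a point of $\Omega\cap D$ at level $b+th$, with cost $f(z)+tf'(z)\delta(h+y)+o(t)$. Now let $\alpha\to0$. ∎

A *Lipschitz graph of dimension $d$* is the graph of a Lipschitz map from a $d$-dimensional subspace of $E^m$ into its orthogonal complement. For $d=0$ it is a point.

**Theorem 2.** *Let $1\le k\le m$. For all $b$ outside a countable union of Lipschitz graphs of dimension $m-k$, every cone of order $k$ at every local solution of $P(b)$ has a multiplier.*

**Proof.** Suppose that $C$ has order $k$ at a local solution $z$ and has no multiplier. By separation, $(-1,0)$ is interior to $F'(z)C$. Choose a basis of $E^{m+1}$ in $F'(z)C$ of which $(-1,0)$ is a combination with positive coefficients. Lifting this basis to $C$ defines a linear right inverse $L$ of $F'(z)$. For some $\alpha>0$,
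$$\delta(h):=L(-1,h)\in C\quad\text{whenever }|h|<\alpha .$$

Consider the open set of linearly independent tuples $(h_1,\dots,h_k)$ in $E^m$ such that these vectors and $h_0=-\sum_{i\ge1}h_i$ have norms less than $\alpha$. Let $\Sigma$ be the relative boundary of $\operatorname{co}\{h_0,\dots,h_k\}$. Each facet has $k$ linearly independent vertices, and the affine map $\delta$ sends these to linearly independent vectors. Since $C$ has order $k$, there is a positive integer $l$, depending on the tuple, such that
$$z+t\delta(h)\in\Omega\quad\text{for }h\in\Sigma,\ 0\le t\le1/l.\tag{4}$$

For fixed $l$, condition (4) is closed in the tuple, because $\Omega$ is closed. By Baire's theorem it holds, with a single $l$, near some tuple, which we may take to be rational. Fix that tuple and its $\Sigma$. Since $0\notin\Sigma$, the images of $\Sigma$ under linear maps near the identity cover an open neighborhood $H$ of $\Sigma$. Hence (4) holds for all $h\in H$.

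Let $D$ be adapted to $z$, and apply Lemma 3, noting that $f'(z)\delta(h)=-1$. The rays through $\Sigma$ fill the subspace $V=\operatorname{span}\{h_1,\dots,h_k\}$. We thus obtain a rational $\beta>0$ such that
$$\Phi_D(b+w)<\Phi_D(b)\quad\text{if }0<|w|<\beta\text{ and }\operatorname{dist}(w,V)\le\beta|w|.\tag{5}$$

There are countably many triples $(D,V,\beta)$. Suppose that $b$ and $b'$ satisfy (5) for the same triple, and that $0<|b-b'|<\beta$. Then $\operatorname{dist}(b-b',V)>\beta|b-b'|$, since otherwise each of $\Phi_D(b)$ and $\Phi_D(b')$ would be less than the other. Consequently, on any set of such levels with diameter less than $\beta$, the projection onto $V^\perp$ has a Lipschitz inverse. Such a set lies in a Lipschitz graph of dimension $m-k$. ∎

In Theorem 2, as in [1], the multiplier may depend on the cone. If $r'(z)C$ does not span $E^m$, there is always a multiplier $(0,\mu)$, which says nothing about $f$. For all the other cones, the dependence disappears at almost every level.

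**Theorem 3.** *For almost every $b$ there is a $\lambda\in E^m$ with the following property. At every optimal solution $z$ of $P(b)$, the vector $(-1,\lambda)$ is a multiplier for every convex cone $C\subset RC(z,\Omega)$ such that $r'(z)C$ spans $E^m$.*

**Proof.** Write $\Phi$ for $\Phi_D$ with $D=E^n$. Let $\Lambda$ be the set of levels at which a pair $(z,C)$ as in the statement exists.

For such a pair, call $\delta_0\in C$ *regular* if it has a neighborhood $U$ in $\operatorname{span}C$ with $z+tU\subset\Omega$ for all small $t\ge0$. Baire's theorem, applied in the relative interior of $C$, shows that regular vectors are dense in $C$. Let $S$ be a linear right inverse of $r'(z)$ with values in $\operatorname{span}C$. For regular $\delta_0$, Lemma 3 applies near $h_0=r'(z)\delta_0$, with $\delta(h)=\delta_0+S(h-h_0)$.

Choose a rational basis of $E^m$ in a small ball about $h_0$. Let $Q$ be its nonnegative cone, and let $\ell(w)$ be the sum of the coordinates of $w$ in this basis. By Lemma 3, for some positive integer $l$,
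$$|\Phi(b)|\le l,\qquad \Phi(b+w)\le\Phi(b)+l\,\ell(w)\quad\text{for }w\in Q,\ |w|\le1/l.$$

Split $\Lambda$ into countably many sets $\Lambda'$, each with a fixed basis, a fixed $l$, and diameter at most $1/l$. On $\Lambda'$, the function $u=l\ell-\Phi$ is bounded and is nondecreasing for the order defined by $Q$. It has the finite nondecreasing extension
$$\tilde u(x)=\sup\Big(\{\textstyle\inf_{\Lambda'}u\}\cup\{u(b):b\in\Lambda',\ x-b\in Q\}\Big).$$
A real function on $E^m$ which is nondecreasing in each coordinate is Fréchet differentiable almost everywhere [15]. Hence almost every $b\in\Lambda'$ is both a point of differentiability of $\tilde u$ and a point of outer density one of $\Lambda'$. At such a level put $\lambda=\nabla(l\ell-\tilde u)(b)$.

Now take *any* pair $(z,C)$ at this level, and any regular $\delta_0\in C$. By density, there are $t_i\downarrow0$ and $h_i\to r'(z)\delta_0$ with $b+t_ih_i\in\Lambda'$. Lemma 3 gives
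$$\langle\lambda,r'(z)\delta_0\rangle=\lim_i\frac{\Phi(b+t_ih_i)-\Phi(b)}{t_i}\le f'(z)\delta_0 .$$
The inequality extends to all of $C$ by continuity. ∎

For $m\ge2$, the spanning condition cannot be relaxed to $\dim r'(z)C\ge m-1$. Indeed, in the Corollary to Theorem 1, the linearizations $V\in G$ with $\dim r'(z)V=m-1$ are still dense in $G$.

The next theorem shows that the restriction $m\ge2$ in that Corollary is necessary.

**Theorem 4.** *If $m=1$, then for all but countably many $b$ the radial cone has a multiplier at every local solution of $P(b)$.*

**Proof.** Suppose that $RC=RC(z,\Omega)$ has no multiplier at a local solution $z$, and let $D$ be adapted to $z$. Since $(0,\pm1)$ are not multipliers, $r'(z)$ takes both signs on $RC$. Put
$$a_\pm=\inf\{f'(z)\delta:\delta\in RC,\ r'(z)\delta=\pm1\},\qquad d_\pm=\limsup_{s\downarrow0}\frac{\Phi_D(b\pm s)-\Phi_D(b)}{s}.$$
The intermediate value theorem gives $d_\pm\le a_\pm<\infty$.

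Suppose first that some $\delta\in RC$ has $r'(z)\delta=0$ and $f'(z)\delta<0$. By optimality, $r(z+t\delta)-b$ is nonzero for small $t>0$, and so has constant sign. It is $o(t)$, whereas the cost falls linearly in $t$. Hence one of $d_\pm$ is $-\infty$. If there is no such $\delta$, then $a_++a_-<0$, since otherwise $(-1,a_+)$ would be a multiplier.

In either case there is a rational $c$ with $d_+<c<-d_-$. The function $y\mapsto\Phi_D(y)-cy$ then has a strict local maximum at $b$. There are countably many such functions, and each has at most countably many strict local maxima. ∎

## II. EXAMPLES AND APPLICATIONS

### 1. The Dimension of the Exceptional Set

The dimension in Theorem 2 is attained with polynomial data and a semialgebraic set. Let $1\le k\le m$, write $z=(t,x_1,\dots,x_m)$, and put
$$f(z)=-t,\qquad r^i(z)=x_i-t^{i+1}\ \ (i\le k),\qquad r^i(z)=x_i\ \ (i>k).$$
Let $\Omega$ be the complement of the open set
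$$\{z:\ t>0,\ |r^i(z)|<t^{k+2}\text{ for all }i\le k\}.\tag{6}$$
For every $b$ in the $(m-k)$-dimensional subspace $b^1=\dots=b^k=0$, the point $\hat z=(0,b)$ is optimal.

Any $k$ or fewer vectors are annihilated by some nonzero form $a_0t+a_1x_1+\dots+a_kx_k$, which also vanishes at $\hat z$. On the set (6) this form equals
$$a_0t+a_1t^2+\dots+a_kt^{k+1}+O(t^{k+2}),$$
which is nonzero for small $t>0$. Small simplices at $\hat z$ spanned by these vectors therefore lie in $\Omega$. Thus $E^{m+1}$ has order $k$ at $\hat z$. It has no multiplier, since $F'(\hat z)$ is invertible.

The case $k=m$ shows that the $m+1$ vectors used in the proof in [1] cannot be reduced to $m$.

### 2. Linearizations of the Second Kind

Following a suggestion of Neustadt, [1] also permits a simplex at $z$ to be carried into $\Omega$ by a continuous map $\zeta(y)=y+o(|y-z|)$. This costs nothing in the theorem of [1]. It does, however, invalidate Theorem 2 for every $k<m$.

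Let $2\le m<n$, and let $K$ be the closed unit ball of $E^n$. Take a locally finite triangulation of $E^n\setminus K$ in which the diameter of each simplex is at most the square of its distance from $K$. Let $\Omega$ be the union of $K$ and the $(m-1)$-skeleton. This set is closed.

Consider a simplex of dimension at most $m-1$ with a vertex $z\in K$. Push the part of it outside $K$ into the skeleton by radial projections within the simplices of dimensions $n,n-1,\dots,m$. A center of projection is always available, because the current image in such a simplex is compact and has Hausdorff dimension at most $m-1$. Leave the points of $K$ fixed. The resulting map $\zeta$ into $\Omega$ satisfies
$$|\zeta(y)-y|\le\operatorname{dist}(y,K)^2\le|y-z|^2,$$
and is continuous. So $E^n$ satisfies the condition of the second kind, for up to $m-1$ vectors, at every point of $K$.

The skeleton is $\mathcal H^m$-null. Hence, for almost every $b\in r(K)$, the optimal solutions exist and lie in $K$. If $F'$ has rank $m+1$ on $K$, then $r(K)$ has nonempty interior, and $E^n$ has no multiplier at any of these solutions.

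### 3. Optimal Control

Consider the problem of minimizing $\sum_{i=0}^{J-1}f_i^0(x_i,u_i)$ subject to
$$x_{i+1}-x_i=f_i(x_i,u_i),\qquad u_i\in U_i,\qquad g(x_J)=b\in E^m .$$
We assume that $x_0$ is fixed, that the sets $U_i$ are closed, and that all the functions are continuously differentiable. There are no other state constraints.

The conditions of Jordan and Polak ask for $(p^0,\mu)\ne0$, with $p^0\le0$, such that
$$p_J=g'(x_J)^T\mu,\qquad p_i-p_{i+1}=\nabla_xH_i,\qquad \langle\nabla_uH_i,\delta u\rangle\le0\ \text{ for }\delta u\in RC(u_i,U_i).\tag{7}$$
Here $H_i=p^0f_i^0+\langle p_{i+1},f_i\rangle$, and its gradients are evaluated at $(x_i,u_i)$. In [1], these conditions are derived on the assumption that the radial cones are linearizations of the first kind.

**Theorem 5.** *Without that assumption, the following statements hold.*

*(i) If $m=1$, then for all but countably many $b$, every optimal control sequence satisfies (7).*

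*(ii) For any $m\ge1$, and all $b$ outside countably many Lipschitz graphs of dimension $m-1$, every optimal control sequence whose cones $RC(u_i,U_i)$ are convex satisfies (7).*

*(iii) For each $m\ge2$ there is a one-step problem, with linear data and a compact control set, whose attainable levels have nonempty interior and for which the following holds. At almost every attainable level, every optimal control violates (7), although the closure of its radial cone is convex. This remains true after any sufficiently small $C^1$ perturbation of the data.*

**Proof.** Eliminate the states, taking $z=(u_0,\dots,u_{J-1})$, $\Omega=\prod U_i$ and $r(z)=g(x_J)$. The radial cone of $\Omega$ is the product of the cones $RC(u_i,U_i)$. If the $p_i$ are defined by the equations in (7), the chain rule gives
$$\langle(p^0,\mu),F'(z)\delta\rangle=\sum_i\langle\nabla_uH_i,\delta u_i\rangle .$$
Thus (7) holds exactly when $(p^0,\mu)$ is a multiplier for $RC(z,\Omega)$. Statement (i) follows from Theorem 4, and (ii) from Theorem 2 with $k=1$.

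For (iii), let $U_0\subset E^{m+1}$ be the set of Theorem 1. Take $x_0=0$ and $f_0(x,u)=u$. Let $g$ select the first $m$ coordinates, and let the cost be the last coordinate of $u$. Then $F'$ is invertible on $U_0$, and it stays so under small perturbations. The Corollary to Theorem 1 applies, and by Theorem 1(i) the closure of the radial cone at the optimal controls in question is $E^{m+1}$. ∎

## CONCLUSION

For closed sets and continuously differentiable data, the two parts of the linearization hypothesis in [1] play different roles. The simplex condition matters only at exceptional levels. Imposing it on $k\le m$ vectors leaves an exceptional set of dimension at most $m-k$, and this bound is attained. Convexity can be omitted at all but countably many levels when there is one equality constraint. For each $m\ge2$, on the other hand, a single compact set makes the rule on the radial cone fail at almost every feasible level, for all data of full rank. The generic theory of smooth and semialgebraic problems therefore does not extend to arbitrary compact sets, even when only straight feasible directions are tested.

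## APPENDIX. A PLANAR COVERING LEMMA

The following fact is classical. We include a proof, based on Perron's sliding construction [16].

**Lemma.** *Let $K$ be a bounded subset of the half-plane $X\le X_1$. Let $X_1<c<d$, and let $s_0,\eta>0$. There is a compact family of lines, with slopes in $[0,s_0]$, whose union contains $K$ and meets the strip $c\le X\le d$ in a set of area less than $\eta$.*

**Proof.** A *fan* is the family of lines through a given vertex whose slopes lie in a given closed interval. Finitely many fans with vertices on $X=c$ and slope interval $[0,s_0]$ cover $K$, since their vertical sections over $X\le X_1$ have length at least $(c-X_1)s_0$. Let $L$ be the total length of their slope intervals. For a positive integer $q$, put $h=(d-c)/q$ and $c_i=c+ih$.

Suppose that the $i$-th system of fans has its vertices on $X=c_i$. Divide its slope intervals into short intervals $[s,s+\iota]$. Slide the vertex of each resulting fan along its line of slope $s$ until it reaches $X=c_{i+1}$. This gives the next system.

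Over $X\le X_1$, the vertical section of each narrow fan keeps its upper endpoint, while its length grows from $\iota(c_i-X)$ to $\iota(c_{i+1}-X)$. Hence $K$ remains covered. The total length $L$ is unchanged, and each line is translated vertically by at most $h\iota$.

In the strip $c_i\le X\le c_{i+1}$, the $i$-th system covers a compact set of area at most $Lh^2/2$. Enclose it in an open set of area less than $Lh^2$. Make all subsequent subdivisions so fine that, within this strip, the lines of all later systems remain in that open set. The last system then covers an area less than $qLh^2=L(d-c)^2/q$ in $c\le X\le d$. This is less than $\eta$ for large $q$. ∎
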